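# The Exact Sparsity Threshold for $\ell_p$ Sections of $\ell_1^n$ Defined by High-Girth Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karnin showed that for every $p<2$, the $\ell_1$ and $\ell_p$ norms are equivalent on the kernel of an explicit $\epsilon n\times n$ matrix with $O(1)$ non-zero entries per row. We determine how sparse such a matrix can be when the girth of its bipartite graph tends to infinity.

Fix integers $s>t\ge3$ and let $p^*=1+\log(t-1)/\log(s-1)$. Matrices with $(t/s+o(1))n$ rows, at most $s$ non-zero entries per row, growing girth and bounded $\ell_1/\ell_p$ distortion exist if and only if $p<p^*$. The negative half holds for arbitrary real entries. For fixed $1<p<2$ and $\epsilon\to0$, the least row weight in this class is $(1+o(1))\epsilon^{-1/(2-p)}$, and we attain it deterministically. On a random $(t,s)$-biregular pattern, the least distortion over all choices of real entries is $n^{\max\{0,\,1/p^*-1/p\}+o(1)}$ with high probability.

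## 1 Introduction

How simple can a system of linear equations be, if two given norms are to be equivalent on its solution space? For the $\ell_1$ and $\ell_2$ norms on $\mathbb R^n$, a random system of $\epsilon n$ dense equations suffices [Kas77] (see also [FLM77]). Efforts to reduce or remove the randomness have used sparse equations placed on expander graphs [GLR10, GLW08], which also allow fast compressed sensing.

Karnin [Kar11] replaced $\ell_2$ by $\ell_p$ with $p<2$, and obtained constant distortion from explicit equations of weight $\epsilon^{-O(1/(2-p))}$. Guruswami, Manohar and Mosheiff [GMM22a] showed that random biregular sign matrices of row weight $(C/\epsilon)^{1/(2-p)}$ also work.

The known negative results leave open whether such weights are needed. For $p=2$, the kernel of a random biregular sign matrix of row weight $s$ has distortion $n^{\Omega(\log(1/\epsilon)/\log s)}$ [GMM22a]. For $p<2$, the same paper shows that this matrix fails the $\ell_p$ restricted isometry property when $s^{2-p}$ is below roughly $1/\epsilon$. The lower bounds of [GMM22b] also concern restricted isometries. Failure of that property does not imply that the kernel has large distortion, and results on random signs do not exclude better choices of entries.

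We find the exact threshold for matrices of growing girth, with no restriction on their entries. Table 1 compares the bounds.

**Table 1:** Row weight for codimension $\epsilon n$ and distortion independent of $n$ ($1<p<2$ fixed, $\epsilon\to0$).

| Row weight | Statement | Matrices | Paper |
|---|---|---|---|
| $\epsilon^{-O(1/(2-p))}$ | sufficient | explicit | [Kar11] |
| $(C/\epsilon)^{1/(2-p)}$ | sufficient | random | [GMM22a] |
| $(1+o(1))\epsilon^{-1/(2-p)}$ | sufficient | explicit, any fixed girth | this paper |
| more than $\epsilon^{-1/(2-p)}$ | necessary | any real entries, growing girth | this paper |

### 1.1 Definitions and results

**Definition 1.1.** For $p>1$, the distortion of a subspace $V\subseteq\mathbb R^n$ is
$$\Delta_p(V)=\max_{0\ne x\in V}\frac{n^{1-1/p}\|x\|_p}{\|x\|_1}.$$
The graph of a matrix $A$ joins row $r$ to column $j$ when $A_{rj}\ne0$. The *girth* of $A$ is the girth of this graph. Its *row weight* is the largest degree of a row.

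When $\dim V=\Omega(n)$, this distortion agrees with that of [Kar11] up to a constant factor (see Section 2). We write
$$p^*=p^*(t,s)=1+\frac{\log(t-1)}{\log(s-1)},$$
so that $p>p^*$ means $t-1<(s-1)^{p-1}$.

**Theorem 1.2.** Let $1<p\le2$, let $s\ge3$ be an integer, and let $0<t<s$ be real.

1. Suppose $t-1<(s-1)^{p-1}$. There is $c=c(p,t,s)>0$ such that every real matrix $A$ with $n$ columns, at most $tn/s$ rows, row weight at most $s$ and girth at least $g$ satisfies
$$\Delta_p(\operatorname{Ker}A)\ge c\exp(c\min\{g,\log n\}).$$
2. Suppose $t-1=(s-1)^{p-1}$. Then $\Delta_p(\operatorname{Ker}A)\to\infty$ along every sequence of real matrices with $n\to\infty$ columns, at most $(t/s+o(1))n$ rows, row weight at most $s$ and girth tending to infinity.

For integer $t\ge3$ this threshold is exact. An explicit construction reaches it with one more non-zero entry per column.

**Theorem 1.3.** Let $s>t\ge3$ be integers and let $1<p<p^*(t,s)$. There is $D=D(p,t,s)$ for which the following hold.

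1. For all large $n$ there is a $0/1$ matrix with $n$ columns, $(t/s+o(1))n$ rows, row weight at most $s$, girth tending to infinity with $n$, and $\Delta_p(\operatorname{Ker}A)\le D$.
2. Fix $g$ and $\epsilon$ with $(t+1)/s<\epsilon<1$. For all large $n$, a deterministic $\mathrm{poly}(n)$-time algorithm outputs a $0/1$ matrix with $n$ columns, at most $\epsilon n$ rows, row weight at most $s$, girth at least $g$, and $\Delta_p(\operatorname{Ker}A)\le D$.

We do not track the size of $D$.

**Corollary 1.4.** Fix $1<p<2$. For $0<\epsilon<1$, let $s(\epsilon,p)$ be the least $s\ge3$ for which there are real matrices with $n\to\infty$ columns, at most $\epsilon n$ rows, row weight at most $s$, girth tending to infinity and bounded $\Delta_p(\operatorname{Ker}A)$. Then, as $\epsilon\to0$,
$$\epsilon^{-1/(2-p)}<s(\epsilon,p)\le(1+o(1))\,\epsilon^{-1/(2-p)}.$$
The upper bound is attained by the explicit matrices of Theorem 1.3.

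*Proof.* Theorem 1.2 forces $\epsilon s>1+(s-1)^{p-1}\ge s^{p-1}$. Conversely, Theorem 1.3(2) applies with $t=\lfloor(s-1)^{p-1}\rfloor+2$ whenever $\epsilon s>s^{p-1}+3$. For any fixed $\eta>0$ and small $\epsilon$, this holds for $s=\lceil(1+\eta)\epsilon^{-1/(2-p)}\rceil$. □

On a random pattern we also find the growth rate above the threshold. The entries may be chosen after seeing the pattern.

**Theorem 1.5.** Fix integers $s>t\ge3$ and $1<p<\infty$. Let $G$ be a uniformly random simple bipartite graph with $n$ columns of degree $t$ and $tn/s$ rows of degree $s$. With probability tending to $1$,
$$\min_A\Delta_p(\operatorname{Ker}A)=n^{\max\{0,\,1/p^*-1/p\}+o(1)},$$
where $A$ ranges over all real matrices supported on $G$. Every $\pm1$ signing of $G$ attains this exponent.

Even for random signs and $p=2$, the results of [GMM22a] give this exponent only up to a constant factor.

Our last result covers the construction of [Kar11] itself, which imposes many equations on each block of coordinates. Tanner subspaces are defined in Section 2.

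**Theorem 1.6.** Let $1<p<2$, $0<\epsilon<1$ and $d\ge2$ satisfy $d-1<(2/\epsilon-1)^{p/(2-p)}$. Let $V\subseteq\mathbb R^n$ be a Tanner subspace of girth at least $g$, with blocks of size at most $d$ and each coordinate in at most two blocks. Suppose that its local subspaces, which are otherwise arbitrary, have total codimension at most $\epsilon n$. Then
$$\Delta_p(V)\ge c\exp(c\min\{g,\log n\}),\qquad c=c(p,\epsilon,d)>0.$$

In [Kar11] the coordinates are the edges of an expander, and each lies in one block at each of its endpoints. With the graphs of [LPS88] the girth is $\Omega(\log n)$. So the block length $\epsilon^{-O(1/(2-p))}$ used there is optimal on these graphs up to the constant in the exponent, whatever the local matrix is.

In particular, any fixed block length gives polynomial distortion for some $p<2$. Theorem 1.2 of the ECCC version of [Kar11] is worded with one matrix for all $p<2$. For that construction the matrix must depend on $p$, as it does in the proof given there.

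Our lower bounds make no claim about graphs with many short cycles.

### 1.2 Application to compressed sensing

Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. A decoder has the $\ell_1/\ell_p$ guarantee if, given $Ax$, it returns $y$ with $\|x-y\|_p\le Ck^{1/p-1}\sigma_k(x)$.

If $\Delta_p(\operatorname{Ker}A)=O(1)$, basis pursuit has this guarantee for some $k=\Omega(n)$ [Kar11, Appendix B]. Conversely, applying the guarantee to $0$ and to $x\in\operatorname{Ker}A$ gives $\Delta_p(\operatorname{Ker}A)\le C(n/k)^{1-1/p}$. Hence, for matrices of growing girth, $p^*$ is also the threshold for recovery at linear sparsity by any decoder.

### 1.3 Our techniques

On a tree with $\pm1$ entries, one can set a coordinate to $1$ and repeatedly spread the resulting errors evenly over the next level. This vector is due to Alon (see [GLW08]) and is the basis of the negative results of [GMM22a]. Each level multiplies its $\ell_p$ mass by $(t-1)(s-1)^{1-p}$, which explains the value of $p^*$.

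Arbitrary entries cause two difficulties.

- Spreading evenly may be very expensive. We define optimal costs by a recursion on the edges, similar to the cavity recursions of [BLS11]. A counting argument shows that for a constant fraction of the roots, the decay rate is arbitrarily close to the uniform one, or better.
- The matrix may have tiny singular values, so an approximate kernel vector may be far from the kernel. We never invert it. We instead sample a Gaussian vector from a space of exact solutions.

The case $p=p^*$ uses a uniform version of a theorem of Rosenthal [Ros73].

Theorem 1.5 needs a sharper tool. We rescale the rows and columns so that, on the universal cover, the matrix is almost as well conditioned as the unweighted tree. Matrix scaling was used for rank bounds in [BDWY11]. To obtain the exact constants we scale using the Bethe entropy (see [Von13]).

The construction follows the plan of [Kar11], which joins constant-size matrices along an expander. Our local matrix is itself optimally sparse, and the joining costs one equation per coordinate.

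### 1.4 Organization

Section 2 contains preliminaries. Section 3 proves Theorems 1.2 and 1.6, Section 4 proves Theorem 1.3, and Section 5 proves Theorem 1.5. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

We write $q=p/(p-1)$. The notation $\|\cdot\|_{L_p}$ refers to the uniform probability measure. Deleting columns of $A$ cannot increase $\Delta_p(\operatorname{Ker}A)$, because kernel vectors can be padded with zeros.

In [Kar11], distortion is the ratio between the largest and smallest values of $\|x\|_p/\|x\|_1$ on $V$. An extreme point $x$ of $V\cap[-1,1]^n$ satisfies $\|x\|_p^p\le\|x\|_1$ and $\|x\|_1\ge\dim V$. That ratio therefore lies between $(\dim V/n)^{1/q}\Delta_p(V)$ and $\Delta_p(V)$.

A *Tanner subspace* is given by a family of blocks $b\subseteq[n]$ and local subspaces $V_b\subseteq\mathbb R^b$. It is
$$V=\{x\in\mathbb R^n: x_b\in V_b\text{ for all }b\}.$$
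Its graph has an edge $(b,j)$ whenever $j\in b$, and its girth is the girth of this graph. The kernel of a matrix is a Tanner subspace whose blocks are the supports of the rows.

A walk is *non-backtracking* if it never immediately reverses an edge. If the girth exceeds $2\ell$, any two vertices, possibly equal, are joined by at most one such walk of length at most $\ell$.

### 2.1 Expander graphs

For every square $N$ there is an explicit $8$-regular multigraph on $N$ vertices whose non-trivial normalized eigenvalues are at most an absolute constant less than $1$ in modulus [HLW06, Section 8]. Powers of this graph have arbitrarily small non-trivial eigenvalues.

We also need three properties of random graphs, proved in Appendix A. Put $\Lambda=(t-1)(s-1)$.

**Lemma 2.1.** Fix integers $s>t\ge3$ and $0<\eta<1$. There are $\gamma,C>0$ such that the graph $G$ of Theorem 1.5 has the following properties with probability tending to $1$.

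1. Every set $U$ of at most $\gamma n$ columns has at least $(t-1-\eta)|U|$ neighbors.
2. At most $\sqrt n$ columns start a non-trivial closed non-backtracking walk of length at most $2\lfloor\sqrt{\log n}\rfloor$.
3. Any two vertices are joined by at most $(\log n)^C$ non-backtracking walks of length at most $2\lfloor(1-\eta)\log_\Lambda n\rfloor$.

## 3 Distortion and Concentrated Vectors

### 3.1 The weights

Fix a Tanner subspace, $1<p\le2$ and $\mu>1$. For $j\in b$ and weights $a\in[1,\infty]^b$, define
$$C_{b,j}(a)=\min\Big\{\sum_{k\in b\setminus\{j\}}a_k|u_k|^p:\ u\in V_b,\ u_j=1\Big\},$$
where $\infty\cdot0=0$ and $\min\emptyset=\infty$. This function is increasing in $a$. It is also continuous along increasing sequences: if the minima stay bounded, so do the minimizers, and we may pass to a convergent subsequence.

The *load* of $b$ is the supremum, over finite weights $a$, of
$$\sum_{j\in b}\frac{\mu C_{b,j}(a)}{a_j+\mu C_{b,j}(a)}.$$
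A term with infinite cost counts as $1$. We express these terms using
$$f(\psi)=\frac{\mu\psi^{p-1}}{\mu\psi^{p-1}+(1-\psi)^{p-1}},\qquad 0\le\psi\le1.$$

**Lemma 3.1.**

1. If $|b|\le s$ and $V_b$ is defined by one equation with non-zero coefficients, the load is at most $sf(1/s)=s\mu/(\mu+(s-1)^{p-1})$.
2. If $p=2$, the load of any block is at most $|b|\,f(\operatorname{codim}V_b/|b|)$.

*Proof.* (1) Let the equation be $\sum_k\alpha_ku_k=0$. Let $\psi_k$ be proportional to $|\alpha_k|^qa_k^{-q/p}$, with $\sum_k\psi_k=1$. Hölder's inequality and its equality case give
$$C_{b,j}(a)/a_j=\big(\psi_j/(1-\psi_j)\big)^{p-1}.$$
The sum to be bounded is therefore $\sum_jf(\psi_j)$. Pad $\psi$ with zeros to length $s$.

On $(0,1)$ we have
$$f'=\frac{(p-1)f(1-f)}{\psi(1-\psi)},\qquad(\log f')'=\frac{(p-1)(1-2f)-(1-2\psi)}{\psi(1-\psi)}.$$
For $\psi\le1/2$ we have $f(\psi)\ge\psi$, so $f'$ is non-increasing on $(0,1/2]$. For $\psi>1/2$, the value $f(\psi)$ is at least as far from $1/2$ as $f(1-\psi)$ is, because $\mu>1$. Hence $f'(\psi)\le f'(1-\psi)$ in that range.

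Together these facts give $f'(\psi)\le f'(\psi')$ whenever $\psi>\psi'>0$ and $\psi+\psi'\le1$. So replacing two coordinates by their average does not decrease $\sum_jf(\psi_j)$. A maximizer of least Euclidean norm on the simplex must therefore be uniform.

(2) Let $P$ be the orthogonal projection onto $\{(\sqrt{a_k}u_k)_k:u\in V_b\}$, and put $\psi_j=1-P_{jj}$. The least squared norm of a vector in this space with $j$th entry $1$ is $1/P_{jj}$. Thus $C_{b,j}(a)/a_j=\psi_j/(1-\psi_j)$, and the sum is again $\sum_jf(\psi_j)$. Now $\sum_j\psi_j=\operatorname{codim}V_b$, and $f$ is concave when $p=2$. □

Given numbers $\beta_{b,j}\in[0,\infty]$ on the edges, write
$$\omega_j=1+\sum_{b\ni j}\beta_{b,j},\qquad a_{b,j}=1+\sum_{b'\ni j,\ b'\ne b}\beta_{b',j},\qquad a_b=(a_{b,j})_{j\in b}.$$

**Lemma 3.2.** Suppose the loads sum to at most $(1-\gamma)n$, where $\gamma>0$. Then there is $\beta$ with
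$$\beta_{b,j}=\mu\,C_{b,j}(a_b)\quad\text{for all edges }(b,j),\tag{1}$$
for which $I=\{j:\omega_j\le2/\gamma\}$ has size at least $\gamma n/2$.

*Proof.* Set $\beta^0=0$ and $\beta^{i+1}_{b,j}=\min\{i+1,\mu C_{b,j}(a^i_b)\}$. This sequence increases, and its limit satisfies (1). Each $\beta^i$ is finite and satisfies $\beta^i_{b,j}\le\mu C_{b,j}(a_b^i)$. Hence
$$\sum_j\Big(1-\frac1{\omega^i_j}\Big)=\sum_{(b,j)}\frac{\beta^i_{b,j}}{a^i_{b,j}+\beta^i_{b,j}}\le(1-\gamma)n.$$
In the limit, $\sum_j1/\omega_j\ge\gamma n$. Each term is at most $1$, and the terms outside $I$ contribute at most $\gamma n/2$. □

### 3.2 From weights to vectors

Let $F$ be the set of edges $e$ with $0<\beta_e<\infty$. For $e=(b,j)\in F$, let $u^e\in V_b$ attain the minimum in (1). Let $v^e\in\mathbb R^n$ agree with $u^e$ on $b\setminus\{j\}$ and vanish elsewhere. Define three matrices, whose unspecified entries are zero:

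- $S\in\mathbb R^{F\times I}$ has $S_{e,i}=\beta_e^{1/p}$ for $e=(b,i)$.
- $B\in\mathbb R^{F\times F}$ has $B_{e',e}=(\beta_{e'}/\beta_e)^{1/p}v^e_k$ for $e=(b,j)$ and $e'=(b',k)$ with $b'\ne b$.
- $Y\in\mathbb R^{n\times F}$ has $\beta_e^{-1/p}v^e$ as its column $e$.

Call $\|x\|_p^p$ the *$p$-mass* of $x$. The columns of $S$ have $p$-mass at most $2/\gamma$. By (1), the $p$-masses of column $e$ of $Y$ and column $e$ of $B$ add up to
$$\beta_e^{-1}\sum_ka_{b,k}|v^e_k|^p=1/\mu.\tag{2}$$

**Lemma 3.3.** If $\xi\in\mathbb R^I$ and $z=S\xi+Bz$, then $x=\xi+Yz$ lies in $V$.

*Proof.* Put $\zeta_e=\beta_e^{-1/p}z_e$, so that $x=\xi+\sum_e\zeta_ev^e$. Fix a block $b$. For $k\in b$, let $y_k=\xi_k+\sum_e\zeta_ev^e_k$, where the sum is over edges of $F$ at blocks other than $b$. There are three cases.

- If $(b,k)\in F$, the equation for $z$ gives $y_k=\zeta_{b,k}$.
- If $\beta_{b,k}=\infty$, then $k\notin I$, and $a_{b',k}=\infty$ for every other block $b'\ni k$. So $y_k=0$.
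- If $\beta_{b,k}=0$, the coordinate vector $\mathbf e_k$ lies in $V_b$.

Therefore
$$x_b=\sum_{e=(b,k)\in F}\zeta_eu^e+\sum_{k:\,\beta_{b,k}=0}y_k\mathbf e_k\in V_b.\qquad\square$$

In the next lemma, $p$ need not be the exponent used to build $S$, $B$ and $Y$.

**Lemma 3.4.** Let $1<p\le2$, $K\ge2$ and $0<\lambda<1$. Suppose that $V\ne\{0\}$, that its graph has degrees at most $K$ and girth at least $g$, and that $|I|\ge n/K$. Suppose the columns of $S$, $B$ and $Y$ have $p$-mass at most $K$, $\lambda$ and $K$, respectively. Then
$$\Delta_p(V)\ge c\exp(c\min\{g,\log n\}),\qquad c=c(p,K,\lambda)>0.$$

*Proof.* We may assume $g\le\log n$. Since $\Delta_p(V)\ge1$, we may also assume that $g$ is large. Let $L=\lfloor(g-3)/4\rfloor$ and $h=\lfloor c_0L\rfloor\ge1$. The constant $c_0>0$ is chosen so small that $K^{3h}\le n$ and $4K^{3h+1}\lambda^{L-h}\le1$.

*Roots.* At most $K^{2h}$ coordinates lie within distance $2h$ of a given coordinate. We can therefore choose greedily a set $R\subseteq I$ of size $\lceil n/K^{3h}\rceil$ whose pairwise distances exceed $2h$. Let $T$ be the set of coordinates within distance $2h$ of $R$. Then
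$$|T|\le2nK^{-h},\qquad4Kn\lambda^L\le|R|\lambda^h.\tag{3}$$

*Masses.* View $(b,j)$ as the step $j\to b$. The entries of $B^L$ and $B^LS$, and of $YB^\ell$ and $YB^\ell S$ for $\ell<L$, are sums over non-backtracking walks of length at most $2L+1$. Since $g>4L+2$, each sum has at most one term. So the columns of these four matrices have $p$-mass at most
$$\lambda^L,\qquad K\lambda^L,\qquad K\lambda^\ell,\qquad K^2\lambda^\ell,$$
respectively. For a fixed column index, the columns of $YB^\ell$ for different $\ell<L$ have disjoint supports. The same holds for $YB^\ell S$.

*A random exact solution.* Put $\theta=2(K\lambda^L)^{1/p}$ and
$$Z=\{(\xi,w)\in\mathbb R^R\times\mathbb R^F:\ \theta w=B^L(S\xi+\theta w)\}.$$
This space is defined by $|F|$ equations, so $\dim Z\ge|R|$. Let $(\xi,w)$ be a standard Gaussian vector in $Z$. Its covariance is at most the identity. Hence, for any matrix $M$ and $1\le r\le2$,
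$$\mathbb E\|M(\xi,w)\|_r^r\le\kappa_r\sum_{i,j}|M_{ij}|^r,\tag{4}$$
where $\kappa_r$ is the $r$th absolute moment of a standard normal variable.

Apply (4) with $r=2$ to $w=\theta^{-1}B^LS\xi+B^Lw$. Using $\|\cdot\|_2\le\|\cdot\|_p$ on each column, we get
$$\mathbb E\|w\|_2^2\le|R|/4+Kn\lambda^L\le|R|/2.$$
Since $\mathbb E\|\xi\|_2^2+\mathbb E\|w\|_2^2=\dim Z$, it follows that $\mathbb E\|\xi\|_2^2\ge|R|/2$. Each $\xi_i$ has variance at most $1$, so
$$\mathbb E\|\xi\|_p^p\ge\kappa_p|R|/2.\tag{5}$$

The vector $z=\sum_{\ell<L}B^\ell(S\xi+\theta w)$ satisfies $z-Bz=S\xi$. By Lemma 3.3, $x=\xi+Yz\in V$. Write $x=x'+x''$, where
$$x'=\xi+\sum_{\ell<h}YB^\ell S\xi,\qquad x''=\sum_{h\le\ell<L}YB^\ell S\xi+\theta\sum_{\ell<L}YB^\ell w.$$
The vector $x'$ is supported on $T$ and equals $\xi$ on $R$. By (4) and (3),
$$\mathbb E\|x''\|_p^p\le\kappa_p\frac{|R|K^2\lambda^h+4K^3n\lambda^L}{1-\lambda}\le\kappa_p\frac{2|R|K^2\lambda^h}{1-\lambda}.$$

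Define $\delta$ by $\delta^p=5K^2\lambda^h/(1-\lambda)$. As $g$ is large, $\delta\le1/2$. By (5), some outcome has $\|x''\|_p<\delta\|\xi\|_p$. For this outcome $\|x\|_p\ge\|\xi\|_p/2>0$, and
$$\|x\|_1\le|T|^{1/q}\|x\|_p+n^{1/q}\|x''\|_p\le\big((2K^{-h})^{1/q}+2\delta\big)n^{1/q}\|x\|_p.$$
The factor in parentheses is exponentially small in $g$. □

### 3.3 The proofs

*Proof of Theorem 1.2(1).* At most $tn/K_0$ columns have degree above $K_0$. Delete them. If $K_0$ is a large constant, at least $n/2$ columns remain, and $t$ increases so little that the hypothesis still holds. We may thus assume that all degrees are bounded.

Choose $\mu>1$ with $\mu(t-1)<(s-1)^{p-1}$. By Lemma 3.1(1), the loads sum to at most
$$\frac{t\mu}{\mu+(s-1)^{p-1}}\,n=(1-\gamma)n$$
for a constant $\gamma>0$. Apply Lemma 3.2, then (2), and then Lemma 3.4 with $\lambda=1/\mu$. □

*Proof of Theorem 1.6.* Choose $1<\mu<2/\epsilon-1$ with $d-1<\mu^{p/(2-p)}$. Build the weights and the matrices with exponent $2$. There are at most $2n$ edges. By Lemma 3.1(2) and concavity, the loads sum to at most $2nf(\epsilon/2)$. Our choice of $\mu$ gives $2f(\epsilon/2)<1$, so Lemma 3.2 applies.

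A column of $B$ has at most $d-1$ non-zero entries and $2$-mass at most $1/\mu$. Its $p$-mass is therefore at most $(d-1)^{1-p/2}\mu^{-p/2}<1$. Similarly, the columns of $S$ and $Y$ have bounded $p$-mass. Apply Lemma 3.4. □

For the endpoint we need a uniform form of Rosenthal's theorem [Ros73]. Appendix B contains a proof.

**Lemma 3.5.** For $1<p<2$ and $D\ge1$ there is $p'\in(p,2)$ with the following property. For every $\delta>0$ there is $D'=D'(p,D,\delta)$ such that, whenever $\Delta_p(V)\le D$, some set $E$ of at most $\delta n$ coordinates satisfies
$$\|x1_{[n]\setminus E}\|_{L_{p'}}\le D'\|x\|_{L_1}\quad\text{for all }x\in V.$$

*Proof of Theorem 1.2(2).* Since $t<s$, we have $p<2$. Suppose the distortion is at most $D$ along a subsequence, and take $p'$ from Lemma 3.5. Choose $t'>t$ with $t'-1<(s-1)^{p'-1}$, and then $\delta\in(0,1)$ with $t/(1-\delta)<t'$.

Delete the columns in $E$. For large $n$, the remaining matrix has $n'$ columns, at most $t'n'/s$ rows, and a kernel with $\Delta_{p'}\le D'$. This contradicts part (1). □

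## 4 The Construction

### 4.1 The local matrix

The next lemma sharpens the expansion arguments of [BGI+08, GMM22a].

**Lemma 4.1.** Let $A$ have entries in $\{0,\pm1\}$, exactly $t$ non-zero entries per column, and row weight at most $s$, where $s\ge t$. Suppose its graph satisfies Lemma 2.1(1), and that $t-1-\eta>(1+\eta)(s-1)^{p-1}$. Then $\Delta_p(\operatorname{Ker}A)$ is bounded in terms of $p,t,s,\eta,\gamma$.

*Proof.* Let $y$ have at most $\gamma n$ non-zero entries. Let $M_r$ be the largest $|y_j|$ over the neighbors $j$ of row $r$. Applying expansion to the sets $\{j:|y_j|^p>u\}$ and integrating over $u>0$ gives
$$\sum_rM_r^p\ge(t-1-\eta)\|y\|_p^p.$$
The terms of all the rows have total $p$-mass $t\|y\|_p^p$. After we remove one largest term from each row, at most $(1+\eta)\|y\|_p^p$ remains. By the Hölder and triangle inequalities,
$$\|Ay\|_p\ge\big((t-1-\eta)^{1/p}-(s-1)^{1/q}(1+\eta)^{1/p}\big)\|y\|_p=c\|y\|_p,$$
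and $c>0$ by hypothesis.

Given $x\in\operatorname{Ker}A$, let $y$ consist of its $\lfloor\gamma n\rfloor$ largest entries in absolute value. Then $\|x-y\|_p\le(\gamma n)^{-1/q}\|x\|_1$, and $c\|y\|_p\le\|A(x-y)\|_p\le s\|x-y\|_p$. These two bounds prove the lemma. □

*Proof of Theorem 1.3(1).* Since $p<p^*$, Lemma 4.1 applies to the adjacency matrix of $G$ when $\eta$ is small. Start with $n+o(n)$ columns. Delete the exceptional columns of Lemma 2.1(2), and then any surplus columns. □

### 4.2 The explicit matrix

Fix $p<p'<p^*$. By Lemmas 2.1 and 4.1, for every large multiple $d$ of $s$ there is a $(t,s)$-biregular $0/1$ matrix $A_0$ with $d$ columns such that:

- $\Delta_{p'}(\operatorname{Ker}A_0)\le D_0$, where $D_0$ does not depend on $d$;
- at most $\sqrt d$ columns lie on cycles shorter than $g$.

Our $d$ will be a constant, so exhaustive search finds a graph with the required expansion and cycle count.

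Let $H$ be a $k$-regular expander on $N$ vertices, with transition operator $\mathsf P$ and non-trivial eigenvalues at most $\lambda_0$ in modulus. By taking powers and repeating edges, we can make $\lambda_0$ as small as we like and $k$ an arbitrarily large multiple of $s$. Put $d=k^{s-1}$.

The columns of $A$ are the pairs $(W,i)$, where $i\in[s]$ and $W$ is a walk in $H$ with vertices $v_1,\dots,v_s$. Backtracking is allowed here. There are $n_1=sNd$ columns. The block $(v,i)$ consists of the $d$ columns $(W,i)$ with $v_i=v$. We use two kinds of rows.

1. On each block we place a copy of $A_0$, using some bijection between the block and the columns of $A_0$.
2. For each $W$ we add the *walk row* $\sum_ix_{W,i}=0$.

This gives $(t+1)n_1/s$ rows, each of weight $s$.

**Lemma 4.2.** If $\lambda_0$ is small enough in terms of $p,p',s,D_0$, then $\Delta_p(\operatorname{Ker}A)$ is bounded in terms of the same quantities, for every choice of bijections.

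*Proof.* Let $x\in\operatorname{Ker}A$ and let $W$ be a uniformly random walk. Put $X_i=|x_{W,i}|$ and $y_i(v)=\mathbb E[X_i\mid v_i=v]$. The copies of $A_0$ give
$$\mathbb E[X_i^{p'}\mid v_i]\le D_0^{p'}y_i(v_i)^{p'}.\tag{6}$$
Let $R_i=X_i1\{X_i>My_i(v_i)\}$. By (6),
$$\mathbb E[R_i^p\mid v_i]\le D_0^{p'}M^{p-p'}y_i(v_i)^p.$$
Fix $M$ with $D_0^{p'}M^{p-p'}\le(4s)^{-p}$. Then $\|R_i\|_{L_p}\le\|y_i\|_{L_p}/(4s)$.

The walk rows give $X_i\le\sum_{j\ne i}(My_j(v_j)+R_j)$. Conditioning on $v_i$, we obtain
$$y_i\le\sum_{j\ne i}\big(M\mathsf P^{|i-j|}y_j+\mathbb E[R_j\mid v_i]\big).$$
For $\ell\ge1$, the operator $\mathsf P^\ell-\mathbb E$ has norm at most $2$ on $L_1$ and at most $\lambda_0$ on $L_2$. By the Riesz–Thorin theorem, its norm on $L_p$ is at most $2\lambda_0^{2/q}$. Choose $\lambda_0$ so that this is at most $1/(4sM)$.

Taking $L_p$ norms and summing over $i$ now gives
$$\sum_i\|y_i\|_{L_p}\le sM\sum_i\|y_i\|_{L_1}+\frac12\sum_i\|y_i\|_{L_p}.$$
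By (6), $\|X_i\|_{L_p}\le D_0\|y_i\|_{L_p}$. Also $\sum_i\|y_i\|_{L_1}=s\|x\|_{L_1}$. Hence $\|x\|_{L_p}\le2s^2MD_0\|x\|_{L_1}$. □

*Proof of Theorem 1.3(2).* It remains to remove the short cycles. Consider a cycle shorter than $g$ that is not inside one copy of $A_0$. It uses $u$ walk rows, where $2\le u\le g$. It determines distinct columns $j_1,j_1',\dots,j_u,j_u'$ such that $j_a,j'_a$ share a block and $j'_a,j_{a+1}$ share a walk row, with indices taken cyclically.

There are at most $n_1(ds)^{u-1}$ such sequences, since $j_u'$ is determined by $j_u$ and $j_1$. Call a sequence *bad* if each pair $j_a,j_a'$ is within distance $g$ in its copy of $A_0$. Every cycle under consideration gives a bad sequence.

For independent random bijections and $d\ge4g$, a sequence is bad with probability at most $(2s^g/d)^u$. The expected number of bad sequences is thus $O_{s,g}(n_1/d)$. This number is a sum of $O(n_1)$ indicators, each depending on at most $g$ bijections of constant size. The method of conditional expectations finds, in polynomial time, bijections that do at least as well as the expectation.

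Delete one column from each bad sequence, and all columns on short cycles inside copies of $A_0$. The girth is now at least $g$. The deleted fraction is $O_{s,g}(d^{-1/2})$, which we make small enough by choosing $k$ large.

Finally, take the least square $N$ for which at least $n$ columns are sure to remain, and delete the surplus. Ratios of consecutive squares tend to $1$, so for large $n$ there are at most $\epsilon n$ rows. Deleting columns preserves the bound of Lemma 4.2. □

## 5 Analysis of a Random Pattern

The upper bound in Theorem 1.5 follows from Lemma 4.1. Indeed, for $p'<p^*$ every signing has $\Delta_{p'}=O(1)$, and $\Delta_p\le n^{1/p'-1/p}\Delta_{p'}$ for $p\ge p'$.

For the lower bound, it suffices to find a non-zero $x\in\operatorname{Ker}A$ with
$$\|x\|_1\le n^{1-1/p^*+o(1)}\|x\|_\infty,\tag{7}$$
where the $o(1)$ term is uniform in $A$. We may assume that $A$ is non-zero on every edge of $G$. The general case follows by perturbing $A$ and taking a limit of unit kernel vectors.

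### 5.1 Scaling

Put $\sigma=\sqrt{s-1}$, $\tau=\sqrt{t-1}$ and $\varphi_0=1/(1+\sigma\tau)$. Then $t\varphi_0<1<s\varphi_0$. Fix $\eta\in(0,1)$ so small that $\Phi=(1+\eta)t\varphi_0<1$.

**Lemma 5.1.** There are positive edge weights $\varphi_e$, with row sums $s\varphi_0$ and column sums at most $\Phi$, and positive diagonal matrices $D_1,D_2$, such that $\tilde A=D_1AD_2$ satisfies
$$\tilde A_e^2=\varphi_e(1-\varphi_e)\quad\text{for every edge }e.$$
The diagonal entries of $D_2$ are at most $1$, and at least $\eta n/2$ of them equal $1$.

*Proof.* Over non-negative $\varphi$ with these row and column constraints, maximize
$$\sum_e\int_0^{\varphi_e}\log\frac{A_e^2}{u(1-u)}\,du.$$
The constant vector $\varphi_0$ is feasible, and each partial derivative is $+\infty$ at $0$. So a maximizer is strictly positive. Its coordinates are at most $\Phi<1$.

The constraints are linear, so there are Lagrange multipliers with
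$$\log\frac{A_{rj}^2}{\varphi_{rj}(1-\varphi_{rj})}=\alpha_r+\nu_j.$$
Here $\nu_j\ge0$, and $\nu_j=0$ if the constraint at column $j$ is slack. Scale row $r$ by $e^{-\alpha_r/2}$ and column $j$ by $e^{-\nu_j/2}$. The average column sum is $t\varphi_0$, so at most $n/(1+\eta)$ column constraints are tight. □

Let $\hat A$ be the lift of $\tilde A$ to the universal covering tree of a component of $G$. It is a bounded operator between $\ell_2$ spaces. Let $\hat P$ be the orthogonal projection onto its kernel.

**Lemma 5.2.** Every diagonal entry of $\hat P$ is at least $1-\Phi$. The spectrum of $\hat A\hat A^T$ lies in an interval $[z_-,z_+]\subset(0,\infty)$ that depends only on $t,s,\eta$. As $\eta\to0$,
$$z_+/z_-\to(\sigma+\tau)^2/(\sigma-\tau)^2.$$

*Proof.* Root the tree at a column $i$. Let $y$ be a finitely supported vector on the rows, and let $X=\hat A^Ty$.

*Lower bound.* Let $j\ne i$ be a column with parent $r_0$, and let $r$ range over its children. We have $\hat A_{r_0j}y_{r_0}=X_j-\sum_r\hat A_{rj}y_r$. Apply the Cauchy–Schwarz inequality with weights $1-\Phi$ and $\varphi_{rj}$. These weights sum to at most $1-\varphi_{r_0j}$, so
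$$\varphi_{r_0j}y_{r_0}^2\le\frac{X_j^2}{1-\Phi}+\sum_r(1-\varphi_{rj})y_r^2.$$
Every row is the child of exactly one column. Summing over $j\ne i$ therefore gives
$$\frac1{1-\Phi}\sum_{j\ne i}X_j^2\ \ge\ (s\varphi_0-1)\|y\|_2^2+\sum_{r\sim i}(1-\varphi_{ri})y_r^2\ \ge\ (s\varphi_0-1)\|y\|_2^2+\frac{X_i^2}{\Phi}.$$
The last step is Cauchy–Schwarz again.

We may thus take $z_-=(1-\Phi)(s\varphi_0-1)$. The same inequality gives $X_i^2\le\Phi\|X\|_2^2$ on the range of $\hat A^T$. This means $1-\hat P_{ii}\le\Phi$.

*Upper bound.* Define $\chi(\varphi)\ge0$ by $\kappa\chi(1+\chi)=\varphi(1-\varphi)$. The constant $\kappa>0$ is chosen so that $\chi(\varphi_0)=\chi_0:=1/(\sigma\tau-1)$. The function $\chi$ is concave on $[0,1]$, being an increasing concave function of $\varphi(1-\varphi)$. It is increasing on $[0,1/2]$, an interval that contains $(1+\eta)\varphi_0$.

Write $\chi_e=\chi(\varphi_e)$. By Jensen's inequality, these numbers have row sums at most $s\chi_0$ and column sums at most $t\chi((1+\eta)\varphi_0)$. For any column $j$, apply Cauchy–Schwarz with weight $\chi_e$ on its parent edge, if it has one, and $1+\chi_e$ on its child edges. This gives
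$$X_j^2\le\kappa\Big(1+\sum_{r\sim j}\chi_{rj}\Big)\Big(\sum_{r\sim j}\chi_{rj}y_r^2+\sum_{r\text{ child of }j}y_r^2\Big).$$
Summing over $j$, we may take $z_+=\kappa\big(1+t\chi((1+\eta)\varphi_0)\big)(1+s\chi_0)$.

To compute the limit, note that
$$1-t\varphi_0=\tau(\sigma-\tau)\varphi_0,\qquad s\varphi_0-1=\sigma(\sigma-\tau)\varphi_0,$$
$$1+t\chi_0=\tau(\sigma+\tau)\chi_0,\qquad1+s\chi_0=\sigma(\sigma+\tau)\chi_0,$$
and that $\kappa\chi_0^2=\varphi_0^2$. Hence $z_\pm\to\sigma\tau\varphi_0^2(\sigma\pm\tau)^2$. □

### 5.2 The proof

Let
$$\vartheta=\frac{\sqrt{z_+}-\sqrt{z_-}}{\sqrt{z_+}+\sqrt{z_-}}<1.$$
As $\eta\to0$ we have $\vartheta\to\tau/\sigma$. In particular $\sqrt\Lambda\,\vartheta\to t-1$, so we may assume $\sqrt\Lambda\,\vartheta\ge1$. Rescaled Chebyshev polynomials give polynomials $Q_\ell$ of degree $\ell$ with $Q_\ell(0)=1$ and $|Q_\ell|\le2\vartheta^\ell$ on $[z_-,z_+]$.

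Assume that $G$ satisfies Lemma 2.1. Put $L=\lfloor(1-\eta)\log_\Lambda n\rfloor$ and $M=(\log n)^C$. Let $\pi$ map finitely supported vectors on the tree to vectors on $G$, by summing over the lifts of each vertex. This map intertwines $\hat A$ with $\tilde A$, and $\hat A^T$ with $\tilde A^T$. It does not increase $\ell_1$ norms. By Lemma 2.1(3), it increases the $\ell_2$ norm of a vector supported in a ball of radius $2L$ by a factor of at most $\sqrt M$.

Each column of $Q_L(\tilde A\tilde A^T)$ therefore has norm at most $2\sqrt M\vartheta^L$. Let $P$ be the orthogonal projection onto $\operatorname{Ker}\tilde A$. The non-zero eigenvalues of $\tilde A^T\tilde A$ and $\tilde A\tilde A^T$ agree, so in the Frobenius norm
$$\|Q_L(\tilde A^T\tilde A)-P\|_F^2\le\|Q_L(\tilde A\tilde A^T)\|_F^2\le4nM\vartheta^{2L}.$$

For large $n$, at least $\eta n/4$ columns $i$ have $(D_2)_{ii}=1$ and are not exceptional in Lemma 2.1(2). One of them satisfies
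$$\|P\mathbf e_i-\pi v\|_2\le4\sqrt{M/\eta}\;\vartheta^L,\tag{8}$$
where $v=Q_L(\hat A^T\hat A)\mathbf e_{\hat\imath}$ and $\hat\imath$ is a lift of $i$.

By Lemma 5.2, $\|Q_\ell(\hat A^T\hat A)-\hat P\|\le2\vartheta^\ell$ for every $\ell$. This has two consequences. First, $v_{\hat\imath}\ge1-\Phi-2\vartheta^L$. Second, for $\ell\le L$, the part of $v$ outside the ball of radius $2\ell$ around $\hat\imath$ has $\ell_2$ norm at most $4\vartheta^\ell$.

The other lifts of $i$ are at distance more than $2\lfloor\sqrt{\log n}\rfloor$ from $\hat\imath$, and at most $M$ of them lie in the support of $v$. They contribute $o(1)$ to $(\pi v)_i$. With (8), this gives
$$P_{ii}\ge1-\Phi-o(1).$$

At most $2\Lambda^\ell$ columns of the tree are at distance $2\ell$ from $\hat\imath$. So
$$\|v\|_1=O\Big(\sum_{\ell\le L}(\sqrt\Lambda\,\vartheta)^\ell\Big)=O\big(L\sqrt n\,\vartheta^L\big).$$
By (8), it follows that $\|P\mathbf e_i\|_1\le n^{1/2+o(1)}\vartheta^L$.

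Now take $x=D_2P\mathbf e_i\in\operatorname{Ker}A$. Then $x_i=P_{ii}=\Omega(1)$, and
$$\|x\|_1\le n^{1/2+(1-\eta)\log_\Lambda\vartheta+o(1)}.$$
As $\eta\to0$, the exponent tends to
$$\frac12+\log_\Lambda\frac\tau\sigma=\frac{\log(t-1)}{\log\Lambda}=1-\frac1{p^*}.$$
This proves (7), and with it Theorem 1.5. □

## A Proof of the Random Graph Properties

We prove Lemma 2.1 in the configuration model, which matches the $tn$ column half-edges uniformly to the $tn$ row half-edges. For fixed degrees, the resulting graph is simple with probability bounded away from zero, and it is uniform conditioned on being simple. So this suffices.

**Property (1).** Expose the edges at a set of $k\le\gamma n$ columns one at a time, where $\gamma\le1/(2s)$. Each edge reaches a previously seen row with conditional probability at most $2sk/n$. The probability of failure is therefore at most
$$\sum_{1\le k\le\gamma n}\binom nk2^{tk}\Big(\frac{2sk}n\Big)^{(1+\eta)k}\le\sum_{1\le k\le\gamma n}\big(C'(k/n)^\eta\big)^k.$$
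This is $o(1)$ when $\gamma$ is small.

**Property (2).** A non-backtracking walk is specified by its start and by the half-edge it takes at each step. From a given start, there are $O(\Lambda^\ell)$ specifications of length at most $2\ell$. As long as $O(\log n)$ edges have been exposed, a newly exposed edge reaches a previously seen vertex with probability $O(\log n/n)$.

For $\ell=\lfloor\sqrt{\log n}\rfloor$, the expected number of columns that start a self-intersecting walk of length at most $2\ell$ is thus $O(\Lambda^\ell\log^2n)=n^{o(1)}$. Apply Markov's inequality.

**Property (3).** Let $\ell=\lfloor\zeta\log_\Lambda n\rfloor$ with $0<\zeta<1$. An *ear* of a subgraph $J$ is a non-backtracking walk of length at most $2\ell$ with the following form. It starts in $J$, along an edge outside $J$. It ends when it first reaches a vertex of $J$ or one of its own earlier vertices.

Fix an integer $k$. There are $O(n^{1+\zeta})$ specifications of a path of length at most $2\ell$. Each subsequent ear has $O(n^\zeta\log n)$ specifications, and each of them closes with probability $O(\log n/n)$. So the probability that $k$ ears can be attached in succession to some such path is at most
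$$n^{1+\zeta-k(1-\zeta)+o(1)}.$$
This is $o(1)$ both for $(\zeta,k)=(1-\eta,\lceil3/\eta\rceil)$ and for $(\zeta,k)=(1/4,2)$. Assume that neither event occurs.

Given $u,v$ at distance at most $2\ell$, start from a shortest path between them and attach ears for as long as possible. The resulting subgraph contains every non-backtracking $u$–$v$ walk of length at most $2\ell$, since otherwise the first missing edge would begin another ear.

With $\zeta=1-\eta$, this shows that all the walks to be counted lie in a subgraph with $O(\log n)$ vertices. With $\zeta=1/4$, it shows that the walks of length at most $2\lfloor\frac14\log_\Lambda n\rfloor$ between two given vertices lie in a subgraph with at most one cycle. There are then only $O(\log n)$ of these short walks.

Cut each long walk into $O(1)$ short ones. Each cut point and each piece can be chosen in $O(\log n)$ ways, which proves the claim. □

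## B Proof of Lemma 3.5

The argument combines standard ideas from [Ros73, MP76, Nik70]. We include it to show that the constants do not depend on $V$ or $n$.

Call $x_1,\dots,x_N\in V$ *admissible* if $\sum_i\|x_i\|_{L_1}^2\le N$. Such a family satisfies
$$\Big\|\Big(\sum_i|x_i|^p\Big)^{1/p}\Big\|_{L_1}\le\Big(\sum_i\|x_i\|_{L_p}^p\Big)^{1/p}\le DN^{1/p}.\tag{9}$$
Let $\varepsilon_i$ be independent random signs. Taking suprema over admissible families, define
$$a_N=\sup\big\|\max_i|x_i|\big\|_{L_1},\qquad T_N=\sup\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|_{L_1}^2\Big)^{1/2}.$$
The sequence $a_N$ is non-decreasing. We have $a_N\le T_N$, because $\mathbb E|\sum_i\varepsilon_ix_i|\ge\max_i|x_i|$ pointwise. Splitting $MN$ vectors into $M$ groups, each with an extra random sign, shows that $T_{MN}\le T_MT_N$.

**Step 1: $a_N=o(N^{1/p})$, uniformly in $V$.** Suppose an admissible family has $\|\max_i|x_i|\|_{L_1}\ge\eta N^{1/p}$. Partition $[n]$ into sets $E_i$ on which $|x_i|$ attains the maximum, and put $\alpha_i=\|x_i1_{E_i}\|_{L_p}$. Then
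$$\sum_i\alpha_i^p\ge\eta^pN,\qquad\sum_i\alpha_i^2\le D^2N.$$
By Hölder's inequality, at least $\eta'N$ of the $\alpha_i$ are at least $\eta/2$, where $\eta'=\eta'(\eta,p,D)>0$.

Let $\theta_i$ be independent standard symmetric $p$-stable variables. Condition on their absolute values. Multiply $\sum_i\theta_ix_i$ by $\operatorname{sign}\theta_k$ on each $E_k$, which preserves its norm, and average over the signs. The average is $\sum_k|\theta_k|x_k1_{E_k}$. Jensen's inequality, the bound on $\Delta_p(V)$, stability and (9) now give
$$\mathbb E\Big(\sum_i|\theta_i\alpha_i|^p\Big)^{1/p}\le\mathbb E\Big\|\sum_i\theta_ix_i\Big\|_{L_p}\le D\,\mathbb E\Big\|\sum_i\theta_ix_i\Big\|_{L_1}\le D^2\,\mathbb E|\theta_1|\,N^{1/p}.$$
The left side is at least $\frac\eta2\,\mathbb E\big(\sum_{i\le\eta'N}|\theta_i|^p\big)^{1/p}$. Since $\mathbb E|\theta_1|^p=\infty$, the law of large numbers and Fatou's lemma show that this grows faster than $N^{1/p}$. So $N$ is bounded in terms of $\eta,p,D$.

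**Step 2: a power saving.** By the inequalities of Minkowski and Hölder, and by (9),
$$T_N\le\sup\Big\|\Big(\sum_ix_i^2\Big)^{1/2}\Big\|_{L_1}\le a_N^{1-p/2}(DN^{1/p})^{p/2}.$$
By Step 1, $T_{N_0}\le N_0^{1/p}/2$ for some $N_0=N_0(p,D)\ge2$. Submultiplicativity of $T_N$ and monotonicity of $a_N$ then give $a_N\le CN^{1/p_2}$ for all $N$. Here $C$ and $p_2\in(p,2)$ depend only on $p$ and $D$.

**Step 3: the exceptional set.** Fix $p<p'<p_1<p_2$. For each $k\ge1$, choose a maximal family of disjoint sets with the following properties: each has measure at least $2^{-kp_1}$, and on each of them some $x\in V$ with $\|x\|_{L_1}=1$ satisfies $|x|>2^k$.

Such a family has at most $2^{kp_1}$ members. By Step 2, the measure $u_k$ of its union satisfies $2^ku_k\le C2^{kp_1/p_2}$. Let $E$ be the union of these families over $k\ge k_0$. If $k_0=k_0(p,D,\delta)$ is large, then $E$ has measure at most $\delta$.

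Let $x\in V$ have $\|x\|_{L_1}=1$. By maximality, for every $k\ge k_0$ the set $\{j\notin E:|x_j|>2^k\}$ has measure less than $2^{-kp_1}$. Since $p'<p_1$, summing over $k$ bounds $\|x1_{[n]\setminus E}\|_{L_{p'}}$ by a constant $D'(p,D,\delta)$. □
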